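# Greedy Blackwell Cuts: Exponential Lower Bounds for Approximating the Fairness Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness Pareto frontier is the highest accuracy that any classifier can reach under group fairness constraints. Wang, He, Gao and Calmon (2023) bound it from above with a greedy algorithm that repeatedly adds the most violated of Blackwell's conditions. They prove convergence in the limit and leave the finite-time behavior open. We determine the worst-case number of iterations up to a logarithmic factor in the exponent. For $A$ groups, $C$ classes and datasets of polynomial size, it is $\exp(\tilde\Theta(AC^2))$.

Our main result shows that neither better tie-breaking nor more linear pieces can remove the exponential behavior. We construct a dataset with binary labels and $O(A^4)$ records whose frontier under statistical parity with tolerance $\alpha$ is about $(1+\alpha)/2$. On this dataset, every exact run of the algorithm reports nearly perfect accuracy for $2^{A/2-4}$ iterations.

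## 1 Introduction

A fair classifier can be inaccurate because the data allow nothing better, or because of choices made in building it. Wang et al. (2023) call these causes aleatoric and epistemic discrimination. They separate the two with the fairness Pareto frontier, $\mathsf{FairFront}$, and attribute a classifier's distance from it to model development.

This attribution requires a tight upper bound on the frontier. Wang et al. describe the achievable confusion matrices through Blackwell's comparison of experiments, which gives infinitely many constraints. Their Algorithm 1 optimizes accuracy under the constraints found so far, adds the most violated one, and repeats. Their Theorem 2 proves convergence as the number of iterations $T$ tends to infinity. Their experiments use $T=20$, and their Appendix E lists finite $T$ as unresolved. We therefore ask:

<p align="center"><i>How many greedy Blackwell cuts can it take before the reported accuracy is close to the frontier?</i></p>

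A packing argument gives an upper bound that is exponential in $AC(C-1)$ (Proposition 1). We show that this exponent is right up to a logarithmic factor (Theorem 1). The lower bound holds in the setting of the original experiments: equalized odds, with the group attribute available to the classifier.

That lower bound resolves ties unfavorably, so a careful implementation might still hope to be fast. Our main result, Theorem 2, rules this out under statistical parity. It gives a small dataset that forces the iterates to count in binary, whichever optimizers are chosen and however many linear pieces a cut may have. Throughout the count, the algorithm reports accuracy close to one. For small tolerances, no fair classifier on this dataset does much better than a coin. A user who stops early would therefore call almost all of the loss epistemic, although it is aleatoric.

### Related Work

The greedy algorithm belongs to the cutting-plane family of Kelley (1960). Packing bounds for this family are standard (e.g., Mutapcic and Boyd, 2009), and Proposition 1 adapts that argument. The classical exponential example for Kelley's method (Nesterov, 2004, Section 3.3) chooses iterates adversarially within a large optimal face. Theorem 1 borrows this idea.

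The classical example does not settle the present question. Here the objective and initial constraints are prescribed, and the feasible set must come from a dataset. The algorithm also selects a deepest cut, and each cut is nonlinear and can contain many linear inequalities. Theorem 2 further gives up all control over ties.

The inequalities that drive our counter are the cover inequalities of superincreasing knapsacks (Laurent and Sassano, 1992). Conforti et al. (2021) use such inequalities to enumerate integer points in lexicographic order. Our contribution is a dataset on which the greedy rule has to select them.

Other methods optimize fair classifiers through reductions or over confusion matrices (Agarwal et al., 2018; Narasimhan et al., 2024). Recent work characterizes or estimates the optimal trade-off (Zeng et al., 2024; Sharma et al., 2026). To our knowledge, no earlier work gives an iteration lower bound for the algorithm of Wang et al.

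## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\xi(J)=\sum_{j\in J}\xi_j$. The indicator vector of a set $J$ is $\mathbf 1_J$, and $\mathbf 1_j=\mathbf 1_{\{j\}}$.

### Group Fair Classification

A record has a feature value $X$, a group $S\in[A]$ and one of $C$ labels $Y$. A *cell* is a pair $j=(s,y)$. For a feature value $x$, the vector $g_x\in\mathbb R_+^{AC}$ counts the records with $X=x$ in each cell. We assume that $\mu=\sum_xg_x$ has positive entries. Rescaling all counts changes nothing below, so we also allow fractional counts and call them masses.

A *table* is a nonnegative $AC\times C$ matrix $Q$ with row sums $\mu$. We denote its columns by $q_{\hat y}$. After normalization, a table is a joint law of $(S,Y,\hat Y)$. The metrics $\mathsf{SP}$, $\mathsf{EO}$ and $\mathsf{OAE}$ are the largest differences between two groups in, respectively,

$$\Pr(\hat Y=\hat y\mid S=s),\qquad \Pr(\hat Y=\hat y\mid S=s,Y=y),\qquad \Pr(\hat Y=Y\mid S=s).$$

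A table is *fair* if these are at most the tolerances $\alpha_{\rm SP},\alpha_{\rm EO},\alpha_{\rm OAE}\in[0,1]$. A tolerance of $1$ imposes no constraint. The achievable tables form the set

$$\mathcal K=\Big\{\sum_xg_xh(x)^{\top}:\ h(x)\text{ is a distribution on the labels}\Big\},$$

and $\mathsf{FairFront}$ is the largest accuracy of a fair table in $\mathcal K$.

### Blackwell Cuts

A *cut with $k$ pieces* is a function $\phi(q)=\max_{i\in[k]}a_i\cdot q$ with $a_i\in[-1,1]^{AC}$. Its violation at $Q$ is

$$V(\phi,Q)=\sum_{\hat y}\phi(q_{\hat y})-\sum_x\phi(g_x).$$

The table satisfies the cut if $V(\phi,Q)\le0$. Every achievable table does so, because $\phi$ is sublinear. On an empirical distribution, Algorithm 1 of Wang et al. repeats two steps for $t=1,2,\dots$

1. Choose a most accurate fair table $Q^t$ that satisfies $\phi^1,\dots,\phi^{t-1}$. Its accuracy is $v^t$.
2. Choose a cut $\phi^t$ with $k$ pieces that maximizes $V(\phi,Q^t)$. Stop if the maximum is not positive.

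The values $v^t$ are nonincreasing upper bounds on $\mathsf{FairFront}$. We take $k\ge C$, in which case the cuts describe $\mathcal K$ exactly. This is known (see Bertschinger and Rauh, 2014, Lemma 14). We use the following quantitative form, a version of Le Cam's randomization criterion.

**Lemma 1.** Let $k\ge C$. For $b=(b_{\hat y})_{\hat y}$ with $b_{\hat y}\in[-1,1]^{AC}$, put

$$\Psi(b,Q)=\sum_{\hat y}b_{\hat y}\cdot q_{\hat y}-\sum_x\max_{\hat y}b_{\hat y}\cdot g_x.$$

Then, with the entrywise $\ell_1$ norm,

$$\max_\phi V(\phi,Q)=\max_b\Psi(b,Q)=\min_{Q'\in\mathcal K}\|Q-Q'\|_1.$$

Suppose that $\phi$ is a maximizer and that $b_{\hat y}$ is a piece of $\phi$ active at $q_{\hat y}$. Then:

- $b$ maximizes $\Psi(\cdot,Q)$;
- $\phi(g_x)=\max_{\hat y}b_{\hat y}\cdot g_x$ for every $x$;
- $V(\phi,Q')\ge\Psi(b,Q')$ for every table $Q'$.

## 3 Iteration Complexity of the Greedy Algorithm

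This section states the upper bound and the two lower bounds. Section 4 constructs the datasets, and the appendices contain all proofs.

**Definition 1.** A *run* is any sequence obtained by solving both steps exactly, with an arbitrary choice among optimizers. If the algorithm stops, we keep $v^t$ at its last value.

**Proposition 1.** Let $k\ge C$ and $\varepsilon\in(0,1)$. Let $\alpha>0$ be the smallest tolerance and $\mu_{\min}$ the smallest cell probability. Every run satisfies $v^T\le\mathsf{FairFront}+\varepsilon$ once

$$T>\Big(\frac{9}{\varepsilon\alpha\mu_{\min}}\Big)^{D},\qquad D=AC(C-1).$$

The exponent is the number of free entries of a table. The next theorem shows that a constant fraction of them can each double the running time.

**Theorem 1.** Fix $\varepsilon\in(0,1)$ and positive tolerances. For all $A,C\ge2$ there is a dataset with $O(A^2C^4)$ records, in which $X$ determines $S$, such that

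$$\mathsf{FairFront}\le\frac1C+\min\{\alpha_{\rm EO},\alpha_{\rm OAE}\}.$$

For each $k\ge C$, some run on this dataset has $v^t\ge1-\varepsilon$ for all $t\le2^m$, where

$$m=(A-1)\binom C2-(C-1).$$

We have $m\ge D/12$ unless $A=C=2$, and $\mu_{\min}\ge1/N$ on a dataset with $N$ records. Fix positive tolerances and $\varepsilon$ with $\min\{\alpha_{\rm EO},\alpha_{\rm OAE}\}+2\varepsilon<1/2$. Over datasets of polynomial size, the worst-case number of iterations needed for error $\varepsilon$ therefore lies between $2^{\Omega(D)}$ and $(AC)^{O(D)}$.

Our main theorem removes the dependence on ties.

**Theorem 2.** Fix a rational $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$. Impose statistical parity alone, with tolerance $\alpha$. For every $n\ge1$ there is a dataset with binary labels, $A=2n+8$ groups, $O(n)$ feature values and $O(n^4)$ records such that

$$\mathsf{FairFront}\le\frac{1+\alpha}2+\varepsilon.$$

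For every $k\ge2$, **every run** on this dataset has $v^t\ge1-\varepsilon$ for all $t\le2^n$.

The first cut on this dataset is almost parallel to the accuracy objective. The difference gives $n$ error variables the effective costs $2^{-1},\dots,2^{-n}$, up to a common factor. Each later cut asks only that the variables currently at zero sum to at least one. The cheapest way to comply is to add one to a binary counter.

**Remark 1.** The value $(1+\alpha)/2$ is optimal, even for two iterations. Normalize the total mass to one and suppose $v^2\ge1-\varepsilon$. Both $Q^1$ and $Q^2$ are then within $2\varepsilon$ of the perfect table. By Lemma 1, the distance from $Q^1$ to $\mathcal K$ is at most $\|Q^1-Q^2\|_1\le4\varepsilon$. Some classifier therefore has error at most $3\varepsilon$. Follow it with probability $\alpha$ and toss a coin otherwise. This satisfies statistical parity and has accuracy at least $(1+\alpha)/2-3\varepsilon$.

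**Remark 2.** These frontiers are easy to compute by other means. The linear program over the probabilities $h(x)$ (Wang et al., 2023, Remark 3) has only $O(n)$ variables on the dataset of Theorem 2. The lower bounds concern the greedy algorithm.

## 4 Hard Datasets

### 4.1 Many Bayes Classifiers

We first describe the dataset of Theorem 1. Let $\alpha$ be the smallest tolerance, and put

$$E=2Cm+C-1,\qquad L=\lceil4E/\min\{\alpha,\varepsilon\}\rceil.$$

Group $A$ has one record of each label, and these $C$ records share a feature value. Every cell of every other group has $L$ records.

An *edge* consists of a group $s<A$ and two distinct labels $\{y,y'\}$. We exclude the edges of group $1$ that contain label $1$, which leaves $m$ edges. Each edge has its own feature value, shared by $2C$ records from $(s,y)$ and $2C$ records from $(s,y')$. The remaining records of each cell share a feature value private to that cell.

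A Bayes classifier makes $E$ errors, and it may predict either label on each edge. We will show that a run can examine these $2^m$ choices one at a time.

### 4.2 A Dataset That Counts

We construct the dataset of Theorem 2 in two stages. We first design a polytope of linear inequalities and then encode its constraints as feature values.

**The polytope.** Put $\gamma=1/(8n)$. Let $\mathcal P\subset\mathbb R^{n+1}$ consist of the points

$$z_0=\tfrac32\theta,\qquad z_j=u_j+(\tfrac32-\gamma)\theta\quad(j\in[n]),$$

where, with $u_0=0$,

$$0\le\theta\le1,\qquad 0\le u_j\le1+\gamma\sum_{i=1}^nu_i,\qquad 2u_j\le u_{j-1}+\gamma+4(1-\theta).\tag{1}$$

The set $\mathcal P$ contains $0$. It is bounded, since (1) gives $u_j\le8/7$. Define

$$p=(n,\gamma,\dots,\gamma),\qquad z^\circ=\big(\tfrac32,\ \tfrac32-\gamma2^{-1},\ \dots,\ \tfrac32-\gamma2^{-n}\big).$$

For $J\subseteq[n]$, put $\rho_J=1/(1-\gamma|J|)\in[1,8/7]$.

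**Lemma 2.** Consider maximizing $z\cdot(p-\xi)$ over $z\in\mathcal P$.

(i) If $\xi=0$, the unique maximizer is $z^\circ$.

(ii) Suppose $\xi_1,\dots,\xi_n\in\{0,1\}$ and $z^\circ\cdot(\xi-p)\ge1/2$. Then the unique maximizer is $\rho_J\mathbf 1_J$, where $J=\{j\in[n]:\xi_j=0\}$.

The last constraints in (1) generate the numbers $2^{-j}$ from small coefficients. This is what keeps the dataset small.

We homogenize (1) with variables $\nu=(\nu_0,\dots,\nu_n,\nu_{\mathsf r})$. Set $\tau=-\nu_{\mathsf r}$ and $z_i=\tau+\nu_i$, and multiply every constant term in (1) by $\tau$. Taking right side minus left side gives a set $\mathcal L$ of $3n+2$ linear forms $\ell(\nu)$.

Their coefficients are multiples of $1/(96n)$. The forms $\theta$ and $u_j$ have $\ell_1$ norms at most $4/3$ and $4$, so $\|\ell\|_1\le22$ for all $\ell\in\mathcal L$.

**The groups.** The labels are $0$ and $1$. Groups come in pairs $i^0,i^1$. In group $i^y$, the cell with label $y$ is *major* and the other cell is *minor*.

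The *ordinary* pairs are $0,1,\dots,n$, a reference pair $\mathsf r$, and a main pair $\mathsf m$. There is also one *rare* pair $\star$. Let $o_y$ be the minor cell of the main pair that has label $y$. Put

$$M=2000n,\qquad K=\Big\lceil\frac{64}{\varepsilon(1-\alpha)}\Big\rceil,\qquad\delta=\frac1{Kn}.$$

**The feature values.** We create the following *special* values. Each has a default prediction, which is used to define the cell sizes and in the analysis.

| Type | One value for each | Masses | Default |
|---|---|---|---|
| F1 | ordinary pair $i\ne\mathsf m$ | $2M$ in each of its major cells | fair coin |
| F2 | major cell of $\mathsf m$ | $2M$ in that cell | fair coin |
| F3 | $\ell\in\mathcal L$ | $M\lvert\ell_i\rvert$ in the major cell of $i^0$ if $\ell_i>0$, and in that of $i^1$ if $\ell_i<0$ | $0$ |
| F4 | ordinary minor cell, with label $y$ | $M$ in that cell and $M$ in the major cell of $\mathsf r^y$ | $y$ |
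| F5 | cell $j$ and label $y$ | $\delta(\mathbf 1_j+\mathbf 1_{o_y})$ | $y$ |

Types F1–F4 force the deepest cut to come from $\mathcal P$. Type F5 prevents additional pieces from helping. Let $\Sigma=O(n^2)$ be the total special mass, rounded up to an integer.

There are also two *bulk* values $x_0,x_1$, with default predictions $0,1$. All remaining mass of an ordinary cell with label $y$ goes to $x_y$. All remaining mass of the rare group $\star^y$ goes to $x_y$, whatever its label.

**The cell sizes.** Each rare group has major mass $(1+\alpha)/16$ and minor mass $(1-\alpha)/16$. Let $\bar e_j$ be the mass that the default classifier misclassifies in cell $j$. This does not depend on the sizes of the ordinary cells, and:

- $\bar e_j=\delta$ in ordinary minor cells;
- $M\le\bar e_j\le\Sigma$ in ordinary major cells;
- $0<\bar e_j<\mu_j$ in rare cells.

The default classifier is correct on rare mass $\Delta=(1+\alpha)/8\le1/4$. Define

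$$\beta=1-\Delta-(A-2)\delta\in[\tfrac12,1],\qquad p_{\mathsf m}=0,\qquad p_{\mathsf r}=-\beta-\sum_{i=0}^np_i.$$

Let $W=AK\Sigma$ and $N_{\mathsf m}=KW$, and let $N_i=K\Sigma$ for the other ordinary pairs. For a group $s$ in an ordinary pair $i$, with major cell $j$, put $d_s=\bar e_j-p_i/2\in(0,2\Sigma]$. Give this group

$$\text{major mass }\ \tfrac{1+\alpha}2N_i+d_s,\qquad\text{minor mass }\ \tfrac{1-\alpha}2N_i-d_s.$$

Since $(1-\alpha)K\ge64$, every cell has room for its special mass. Moreover,

$$\text{mass outside the bulk of the main pair}\ \le\ W\ \le\ \text{mass of }o_y\text{ at }x_y.\tag{2}$$

The total mass is $O(n^3)$. All masses are multiples of $1/(K'n)$ for an integer $K'$ depending only on $\alpha$ and $\varepsilon$. Scaling by $K'n$ gives a dataset with $O(n^4)$ records.

## 5 Final Remarks

The convergence theorem of Wang et al. cannot be strengthened to a polynomial iteration bound, even for binary labels and constant error. Under statistical parity, this remains true for every tie-breaking rule and every $k\ge2$. These are worst-case results, and they do not contradict the original experiments, where trained classifiers come close to the upper bound. They do show that such a check is needed, because the reported value can stay almost constant for exponentially long while it is far from the frontier.

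Theorem 2 assumes exact solutions of both steps, and its features do not reveal the group. For equalized odds, and for features that reveal the group, we prove only that some run is slow. Whether every run can be made slow in those settings is open. So is the logarithmic gap between the exponents of Proposition 1 and Theorem 1.

## References

- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.
- Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. arXiv:1401.3146.
- Conforti, M., De Santis, M., Di Summa, M., and Rinaldi, F. (2021). Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective. *4OR*.
- Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of SIAM*.
- Laurent, M. and Sassano, A. (1992). A characterization of knapsacks with the max-flow-min-cut property. *Operations Research Letters*.
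- Mutapcic, A. and Boyd, S. (2009). Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*.
- Narasimhan, H., et al. (2024). Consistent multiclass algorithms for complex metrics and constraints. *JMLR*.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Sharma, M., et al. (2026). Practical estimation of the Bayes optimal fairness-accuracy tradeoff with soft labels. arXiv:2611.06027.
- Wang, H., He, L., Gao, R., and Calmon, F. P. (2023). Aleatoric and epistemic discrimination: Fundamental limits of fairness interventions. *NeurIPS*. arXiv:2301.11781.
- Zeng, X., Jiang, K., Cheng, G., and Dobriban, E. (2024). Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.

## Appendix A: Technical Background

### A.1 Proof of Lemma 1

Given $\phi$, choose a piece $b_{\hat y}$ active at each $q_{\hat y}$. Then

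$$V(\phi,Q)=\Psi(b,Q)-\sum_x\Big(\phi(g_x)-\max_{\hat y}b_{\hat y}\cdot g_x\Big),$$

and every summand is nonnegative. Conversely, any $b$ defines a cut with at most $k$ pieces whose violation is at least $\Psi(b,Q)$. The two maxima therefore agree, and at a maximizer every summand vanishes. This proves the first two bullets. The third follows from the second and from $\phi(q'_{\hat y})\ge b_{\hat y}\cdot q'_{\hat y}$.

Finally, $\Psi(b,Q)=\min_{Q'\in\mathcal K}\langle b,Q-Q'\rangle$. The minimax theorem gives the distance formula. ∎

### A.2 Binary Labels

With binary labels, a table is determined by its error vector $e$, where $e_j\in[0,\mu_j]$ is the misclassified mass in cell $j$. Let $g_x^y$ be $g_x$ with the cells of label $1-y$ set to zero. For $\omega\in[-1,1]^{2A}$, define the weighted Bayes risk

$$B(\omega)=\sum_x\min\{\omega\cdot g_x^0,\ \omega\cdot g_x^1\}.$$

We call the prediction $y$ *$\omega$-optimal* at $x$ if $\omega\cdot g_x^{1-y}\le\omega\cdot g_x^y$.

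**Lemma 3.** Let $k\ge2$, and let $\phi$ be a most violated cut at $e$. There is a maximizer $\omega$ of $B(\omega)-\omega\cdot e$ over $[-1,1]^{2A}$ with the following properties.

(a) The violation of $\phi$ at $e$ is $2(B(\omega)-\omega\cdot e)$. Every table $e'$ satisfying $\phi$ has $\omega\cdot e'\ge B(\omega)$.

(b) Suppose $\omega\cdot e'\ge B(\omega)$. Suppose also that each column $q'_y$ is a nonnegative combination of vectors $g_x$ at which $y$ is $\omega$-optimal. Then $e'$ satisfies $\phi$.

*Proof.* Take $b$ from Lemma 1 and set $\omega_j=(b_{y,j}-b_{1-y,j})/2$ for $j=(s,y)$. Every point of the cube arises in this way from some $b$. Substitution gives $\Psi(b,Q')=2(B(\omega)-\omega\cdot e')$. Lemma 1 now shows that $\omega$ is a maximizer and proves (a).

If $y$ is $\omega$-optimal at $x$, then $\phi(g_x)=b_y\cdot g_x$ by Lemma 1. Under the hypothesis of (b), sublinearity gives $\phi(q'_y)\le b_y\cdot q'_y$. Hence $V(\phi,Q')\le\Psi(b,Q')\le0$. ∎

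## Appendix B: Omitted Proofs

### B.1 Proof of Proposition 1

Normalize the total mass to one and put $\eta=\varepsilon\alpha\mu_{\min}/2$. Suppose that some $Q'\in\mathcal K$ has $\|Q^t-Q'\|_1\le\eta$. Corresponding normalized rows then differ by at most $\eta/(2\mu_{\min})$ in total variation. So $Q'$ exceeds each tolerance by at most $\varepsilon\alpha/2$.

Mix $Q'$ with uniform guessing, giving the latter weight $\varepsilon/2$. Uniform guessing has no disparity, so the mixture is fair and achievable. Its accuracy is at least $v^t-\eta-\varepsilon/2\ge v^t-\varepsilon$.

Thus, if $v^T>\mathsf{FairFront}+\varepsilon$, each of $Q^1,\dots,Q^T$ is more than $\eta$ from $\mathcal K$. For $t<t'\le T$, Lemma 1 gives $V(\phi^t,Q^t)>\eta$, while $V(\phi^t,Q^{t'})\le0$. The violation is $1$-Lipschitz in $Q$, so $\|Q^t-Q^{t'}\|_1>\eta$.

All tables lie within distance $2$ of $Q^1$ in an affine space of dimension $D$. Comparing volumes gives

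$$T\le(1+4/\eta)^D\le\big(9/(\varepsilon\alpha\mu_{\min})\big)^D.\qquad∎$$

### B.2 Proof of Theorem 1

On group $A$, every classifier's prediction is independent of the label, so its accuracy there is $1/C$. Labels are uniform in every group. Each of $\mathsf{EO}$ and $\mathsf{OAE}$ therefore gives the stated bound on the frontier.

**Candidate tables.** An *orientation* $U$ selects one of the two labels on each edge. Define a table $Q^U$ as follows:

- On edge values, it predicts according to $U$.
- On private values it is correct, except that it sends $C-1$ records of cell $(1,1)$ to label $2$.
- On group $A$, it claims perfect prediction.

This table has exactly $E$ errors. Each normalized row is within $E/L\le\alpha/4$ of the perfect row in total variation. So $Q^U$ is fair, and its accuracy is at least $1-\varepsilon$. Replacing its predictions on group $A$ by a constant makes it achievable. Its distance from $\mathcal K$ is thus at most $2(C-1)$.

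**Cuts.** Cost vectors $c_i\in[0,1]^{AC}$, $i\in[C]$, define a cut with pieces $\mathbf 1-2c_i$, repeated if $k>C$. Its violation is

$$2\Big(\sum_x\min_ic_i\cdot g_x-\sum_{\hat y}\min_ic_i\cdot q_{\hat y}\Big).\tag{3}$$

We use the zero-one costs and, for each $U$, costs $c^U$. The costs $c^U$ charge $0$ for correct predictions and for predicting $2$ on cell $(1,1)$. They charge $1/2$ on the other entries where $Q^U$ has errors, and $1$ elsewhere.

For any of these costs and any table $Q^{U'}$, the minimum for column $\hat y$ in (3) is attained at $i=\hat y$. Indeed, this choice costs at most $E$. Any other choice costs at least $(L-E)/2\ge E$ on cell $(A-1,\hat y)$. The only exception is $A=2$ and $(\hat y,i)=(1,2)$, and then $i=\hat y$ costs zero.

**The run.** The perfect table is fair, so it is $Q^1$. Its distance from $\mathcal K$ is at most $2E$, and the zero-one cut has violation $2E$. By Lemma 1 we may choose this cut. It forces at least $E$ errors, and every $Q^U$ satisfies it.

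For $c^U$, the first sum in (3) is $Cm+C-1$. At $Q^{U'}$, the second is $Cm+C\,d(U,U')$, where $d$ counts the edges on which the orientations differ. The violation is therefore

$$2\big(C-1-C\,d(U,U')\big).$$

This cut is most violated at $Q^U$, by Lemma 1, and every other candidate satisfies it. A run can thus visit all $2^m$ candidates in turn. ∎

### B.3 Proof of Lemma 2

The point $z^\circ$ corresponds to $\theta=1$ and $u_j^\circ=\gamma(1-2^{-j})$, which satisfy (1). In general,

$$z\cdot(p-\xi)=\kappa\theta+\sum_{j=1}^nu_j(\gamma-\xi_j),\qquad\kappa=z^\circ\cdot(p-\xi)-\sum_{j=1}^nu_j^\circ(\gamma-\xi_j).$$

(i) Here $\kappa\ge3n/2$. Induction on the last constraints in (1) gives $u_j\le u_j^\circ+4(1-\theta)$. The objective is therefore at most its value at $z^\circ$ minus $(\kappa-\frac12)(1-\theta)$. A maximizer must have $\theta=1$, and then $u=u^\circ$.

(ii) Here $\kappa\le-\frac12+\gamma n<0$. Put $\rho=1+\gamma\sum_ju_j$ and $w=u([n]\setminus J)$. Since $u_j\le\rho$, we have $\rho\le1+\gamma|J|\rho+\gamma w$, that is, $\rho\le\rho_J(1+\gamma w)$. Hence

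$$1+z\cdot(p-\xi)=\kappa\theta+\rho-w\le\rho_J+\kappa\theta-(1-\gamma\rho_J)w\le\rho_J.$$

Equality requires $\theta=0$, $w=0$ and $u_j=\rho_J$ on $J$. This point satisfies (1), because $2\rho_J<4$. ∎

### B.4 The Deepest Cuts of the Counting Dataset

We use the following coordinates for an error vector $e$. For an ordinary pair $i$, let $\xi_i$ be the total error in its minor cells. Let $\sigma_i$ be the total error in its major cells minus $d_{i^0}+d_{i^1}+\xi_i$. Let $R\in[0,1/4]$ be the correctly classified rare mass. Inner products with $z$ always range over the indices $0,\dots,n$.

The rate of predicting $1$ in group $i^1$ exceeds that in group $i^0$ by $\alpha-\sigma_i/N_i$. Every fair table therefore has $\sigma\ge0$. The total error is

$$\|e\|_1=\sum_sd_s+\tfrac14+\sum_i(2\xi_i+\sigma_i)-R.\tag{4}$$

Call a fair table *regular* if

$$\sigma=0,\qquad\xi_{\mathsf r}=\xi_{\mathsf m}=0,\qquad\sum_i\xi_i\le2n+1,\qquad R\in\{0,\tfrac14\}.$$

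All such values of $\xi\ge0$ and $R$ occur. To realize them, split each $\xi_i$ between its two groups, and give each group $s$ major error equal to $d_s$ plus its minor error. All positive rates are then $(1\pm\alpha)/2$.

Conversely, every regular table has this form. The rare groups have rates $(1\pm\alpha)/2$, so fairness confines all rates to the interval between them. The condition $\sigma=0$ then puts each ordinary pair at the endpoints. Consequently, every regular table satisfies

$$\|\bar e-e\|_1\le\sum_i|p_i|+2\sum_i\xi_i+(A-2)\delta+\tfrac14\le10n.\tag{5}$$

For $z\in\mathcal P\cap[0,2]^{n+1}$, define weights $\omega(z,\pm)$ as follows:

- Ordinary minor cells have weight $1$.
- Both major cells of an ordinary pair $i$ have weight $\nu_i$, where $\nu_i=z_i-1$ for $0\le i\le n$, $\nu_{\mathsf r}=-1$ and $\nu_{\mathsf m}=0$.
- All rare cells have weight $\pm1$, according to the sign.

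**Lemma 4.** Let $\omega=\omega(z,\pm)$.

(a) For every table,

$$B(\omega)-\omega\cdot e=1-\Delta+z\cdot(p-\xi)-\xi_{\mathsf m}-\nu\cdot\sigma\pm(R-\Delta).\tag{6}$$

(b) Every regular table satisfies the condition on columns in Lemma 3(b).

(c) Let $e$ be regular, and suppose that $z$ is the unique maximizer of $z\cdot(p-\xi)$ over $\mathcal P$. Take the sign $+$ if $R=1/4$ and $-$ if $R=0$. Then $\omega$ is the unique maximizer of $B(\omega)-\omega\cdot e$ over the cube, and the maximum is positive.

*Proof.* (a) The default prediction is $\omega$-optimal at every feature value:

- At F1, F2 and F4, the two predictions tie.
- At F3, optimality is the inequality $\ell(\nu)\ge0$, which holds since $z\in\mathcal P$.
- At F5, it follows from $\omega_{o_y}=1\ge|\omega_j|$.
- At the bulk values, it follows from (2), $\omega_{o_y}=1$ and $\nu_{\mathsf m}=0$.

Thus $B(\omega)=\omega\cdot\bar e$. Summing over major, minor and rare cells gives

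$$\omega\cdot(\bar e-e)=\sum_i\nu_i(p_i-\xi_i-\sigma_i)+(A-2)\delta-\sum_i\xi_i\pm(R-\Delta).$$

The definitions of $p_{\mathsf r}$ and $\beta$ turn this into (6).

(b) The prediction $y$ is $\omega$-optimal at the F5 values with default $y$ and at both F2 values. The cone they generate contains every nonnegative vector whose $o_y$ entry is at least the sum of its other entries outside the two main major cells. Column $y$ of a regular table has $o_y$ entry at least $W$ and $o_{1-y}$ entry zero. Its mass outside the main pair is at most $W$. It therefore lies in this cone.

(c) We use an exact penalty argument. From now on $\omega$ is an arbitrary point of the cube, and $\nu_i^y$ is its weight on the major cell of $i^y$. Associate with the F3 and F4 values the linear forms

$$f(\omega)=\sum_{\ell_i>0}\ell_i\nu_i^0+\sum_{\ell_i<0}\ell_i\nu_i^1\qquad\text{and}\qquad f(\omega)=\omega_j+\nu_{\mathsf r}^y,$$

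respectively, where $j$ is the minor cell of the F4 value. Each form has $\ell_1$ norm at most $22$. Define

$$\Pi(\omega)=\sum_{i\ne\mathsf m}|\nu_i^0-\nu_i^1|+|\nu_{\mathsf m}^0|+|\nu_{\mathsf m}^1|+\sum_f\max\{0,-f(\omega)\},$$

where $i$ ranges over ordinary pairs. At F1–F4, optimal predictions improve on the defaults by exactly $M\Pi(\omega)$ in total. Using the defaults at the other values, we obtain

$$B(\omega)-\omega\cdot e\le\Gamma(\omega):=\omega\cdot(\bar e-e)-M\Pi(\omega).$$

By (a), equality holds at $\omega(z,\pm)$. It suffices to show that this point uniquely maximizes $\Gamma$.

*Every maximizer has $\Pi=0$.* Let $z^*$ correspond to $\theta=u_1=\dots=u_n=1/2$. It lies in $[0,2]^{n+1}$ and has slack at least $1/2$ in every inequality of (1). Obtain $\omega^*$ from $\omega(z^*,+)$ by halving the weights of all ordinary major cells. Then $\Pi(\omega^*)=0$, and $f(\omega^*)\ge1/4$ for every $f$.

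Suppose $\pi=\Pi(\omega)>0$. Form $\tilde\omega$ by setting both main major weights to zero and replacing $\nu_i^0$ by $\nu_i^1$ in the other ordinary pairs. Then $\|\tilde\omega-\omega\|_\infty\le\pi$, and $f(\tilde\omega)\ge-23\pi$ for every $f$. The point

$$\omega'=\frac{\tilde\omega+92\pi\,\omega^*}{1+92\pi}$$

lies in the cube, has $\Pi(\omega')=0$, and satisfies $\|\omega'-\omega\|_\infty\le185\pi$. By (5),

$$\Gamma(\omega')-\Gamma(\omega)\ge(M-1850n)\pi>0.$$

*Maximizing when $\Pi=0$.* The two major weights of each ordinary pair now have a common value $\nu_i$, and $\nu_{\mathsf m}=0$. Put $\tau=-\nu_{\mathsf r}$. The F3 inequalities give $\tau\ge0$ and $(\tau+\nu_i)_{i=0}^n=\tau z'$ for some $z'\in\mathcal P$. For $\tau=0$, this uses the boundedness of $\mathcal P$. The F4 inequalities put every ordinary minor weight in $[\tau,1]$.

The ordinary cells therefore contribute to $\Gamma$ at most

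$$\sum_i\nu_i(p_i-\xi_i)+(A-2)\delta-\tau\sum_i\xi_i=\tau\big(\beta+z'\cdot(p-\xi)\big)+(A-2)\delta.$$

Since $0\in\mathcal P$, the largest value of $\beta+z'\cdot(p-\xi)$ is at least $\beta>0$. The bound is thus maximized only at $\tau=1$ and $z'=z$. There all ordinary minor weights equal $1$, and the bound is attained.

The rare weights do not appear in $\Pi$. Their coefficients $\bar e_j-e_j$ are all positive if $R=1/4$ and all negative if $R=0$. This determines them uniquely and shows that the maximum is positive. ∎

### B.5 Proof of Theorem 2

**The frontier.** Let $h_y$ be the probability that a fair classifier predicts $1$ at $x_y$. The group $\star^y$ has mass $1/8$, of which all but $4\delta$ lies at $x_y$. Statistical parity between the rare groups gives $h_1-h_0\le\alpha+64\delta$.

The two main groups have the same $d_s$, so the main pair has mass $N_{\mathsf m}$ of each label. By (2), the accuracy is at most

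$$\frac{N_{\mathsf m}(1+h_1-h_0)+W}{2N_{\mathsf m}}\le\frac{1+\alpha}2+32\delta+\frac1{2K}\le\frac{1+\alpha}2+\varepsilon.$$

In contrast, by (5) a regular table has error at most $\Sigma+\frac14+10n\le W$. Its accuracy is at least $1-1/(2K)\ge1-\varepsilon$. It remains to show that the first $2^n$ iterates of every run are regular.

**The first iteration.** By (4), the first iterate has $\xi=0$, $\sigma=0$ and $R=1/4$, so it is regular. By Lemmas 2(i), 3 and 4(c), the first cut has weights $\omega(z^\circ,+)$. Denote their major weights by $\nu^\circ$, and note that $\nu_i^\circ\le1/2$ for all $i$. By (6), every later iterate satisfies

$$\lambda:=z^\circ\cdot(\xi-p)+\xi_{\mathsf m}+\nu^\circ\cdot\sigma-R-(1-2\Delta)\ge0.$$

Put $H=\xi_{\mathsf m}+\sum_i\sigma_i+R$. Subtracting $\frac43\lambda$ from (4) leaves the coefficient $0$ on $\xi_0$ and $\frac43\gamma2^{-j}$ on $\xi_j$ for $j\in[n]$. It leaves $2$ on $\xi_{\mathsf r}$, $\frac23$ on $\xi_{\mathsf m}$, $\frac13$ on $R$, and at least $\frac13$ on each $\sigma_i$. So there is a constant $E_0$ such that every fair table satisfies

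$$\|e\|_1\ge E_0+\tfrac43\lambda+\tfrac43\gamma\sum_{j=1}^n2^{-j}\xi_j+2\xi_{\mathsf r}+\tfrac13H,\tag{7}$$

with equality if $H=0$.

**The counter.** Order the words $c\in\{0,1\}^n$ as binary numbers, with $c_1$ most significant. Let $J(c)=\{j:c_j=0\}$. A regular table *represents* $c$ if

$$R=0,\qquad(\xi_1,\dots,\xi_n)=c,\qquad\lambda=0.$$

Such a table exists, because $\lambda=0$ determines a value $\xi_0\in[0,n+1]$. We prove by induction that the iterates $2,3,\dots,2^n+1$ represent the words in increasing order.

Suppose that the words before $c$ have been represented in order. At a table representing $c'$, we have $z^\circ\cdot(\xi-p)=1-2\Delta\ge1/2$. By Lemmas 2(ii), 3 and 4(c), the algorithm does not stop there, and its cut has weights $\omega(\rho_J\mathbf 1_J,-)$ with $J=J(c')$. By (6), the associated linear inequality is

$$\rho_J\big(1-\xi(J)\big)\le\xi_{\mathsf m}+\nu\cdot\sigma+R.\tag{8}$$

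On fair tables, it implies $\xi(J)\ge1-H$.

*A table representing $c$ is feasible.* For each $c'<c$, the first position where the words differ has $c'_j=0$ and $c_j=1$. Hence $\xi(J(c'))\ge1$, and (8) holds. The linear inequality of the first cut holds with equality. By Lemmas 3(b) and 4(b), the table satisfies the full cuts, whatever additional pieces they contain.

*Every optimal table represents $c$.* For each $j$ with $c_j=1$, the word $(c_1,\dots,c_{j-1},0,1,\dots,1)$ precedes $c$. Its zero set is

$$J_j=\{i<j:c_i=0\}\cup\{j\}.$$

Every feasible table therefore has $\xi(J_j)\ge1-H$. We also have the identity

$$\sum_{j=1}^n2^{-j}\xi_j=\sum_{j:c_j=1}2^{-j}\xi(J_j)+\sum_{i:c_i=0}w_i\xi_i,\qquad w_i=2^{-i}-\sum_{j>i}c_j2^{-j}>0.$$

Substituting into (7) and using $\frac43\gamma\le\frac16$ gives

$$\|e\|_1\ge E_0+\tfrac43\gamma\sum_jc_j2^{-j}+\Big(\tfrac43\lambda+2\xi_{\mathsf r}+\tfrac16H+\tfrac43\gamma\sum_{i:c_i=0}w_i\xi_i\Big).$$

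A table representing $c$ has error exactly $E_0+\frac43\gamma\sum_jc_j2^{-j}$. Every optimal table must therefore have $\lambda=\xi_{\mathsf r}=H=0$, and $\xi_i=0$ whenever $c_i=0$. Equality also forces $\xi(J_j)=1$, and hence $\xi_j=1$, whenever $c_j=1$. The table is thus regular and represents $c$, which completes the induction.

Every run therefore has $v^t\ge1-\varepsilon$ for all $t\le2^n+1$. ∎
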